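# Resolution Limits of Wavelet Joint Sparsity Constraints in Magnetoencephalography (MEG)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fornasier and Pitolli reconstruct current densities in MEG by minimizing a joint sparsity functional over an infinite wavelet system. We ask which wavelets can occur in the result. We assume harmonic lead fields and tensor product wavelets away from the boundary. For constant thresholds and parameters in the convex range, an active wavelet of size $h$ at depth $d$ forces at least $c(d/h)^3$ active wavelets, whatever the data and the sensors. For the pure mixed norm penalty with constant thresholds, only wavelets with $d\le Ch$ are ever active. For this penalty, in the spherical model with $N$ sensors at a positive distance from the source region, the finest level that can be active lies between $\frac12\log_2N-C$ and $\log_2N+C$. Sensors well spread on a sphere attain the first bound, and the infinite problem is then exactly equivalent to one with $O(N)$ unknowns. A ring of sensors attains the second bound for wavelets with Hölder exponent above $1/2$. Finally, no choice of thresholds lets a well spread array recover all two-term currents of level $j$ unless $N\ge c\,4^j$.

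**AMS subject classification:** 65J22, 65T60, 31B20, 41A17, 92C55

**Key Words:** Magnetoencephalography, Inverse problems, Joint sparsity, Wavelets, Depth bias, Harmonic functions

## 1 Introduction

Magnetoencephalography (MEG) records the magnetic field of the brain at a few hundred points outside the head. These data leave the current density far from determined, so a reconstruction method has to supply prior information. Fornasier and Pitolli [9] proposed to expand the three components of the current in wavelets and to minimize the joint sparsity functional of [10] by iterative thresholding [6]. Their index set is infinite, and an adaptive matrix-vector product lets the algorithm activate wavelets of any size at any place. The purpose is to resolve currents carried by a few small volumes. We ask which of these wavelets the method can actually select.

Minimum norm and minimum current estimates are known to favor superficial sources, and depth weights are used to compensate [18]. For an unweighted continuum of point dipoles, this bias is a consequence of the maximum principle. Wavelets have discrete positions, several types and infinitely many sizes, so that argument does not identify the active ones. The support bounds for $\ell_1$ minimizers in [4] depend on the data and deteriorate as the threshold tends to zero. In the positive direction, total variation regularization recovers sparse measures under geometric hypotheses on the source set [1, 2]. Weights built from the forward operator recover a single source at any depth, and several sources under further conditions [7, 8]. We are not aware of an earlier restriction on the active wavelets that holds for all data.

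We obtain four results. For simplicity, the first three are described here for constant thresholds. The hypotheses on the wavelets are (W1)–(W3) below.

1. *Reconstructions are not sparse in the interior.* Let the lead fields be harmonic and the parameters satisfy the convexity condition of [9]. If a wavelet of size $h$ is active, every ball of radius $r$ around it in the source region contains at least $c(r/h)^3$ active wavelets. This is the size of a uniform grid of mesh $h$. Moreover, the active set comes within $Ch$ of the boundary (Theorem 3.3).

2. *The pure mixed norm penalty leads to a finite problem.* In the spherical model, all minimizers for all data are supported on a fixed set of $O(N^2)$ wavelets near the boundary. For sensors well spread on a sphere, $O(N)$ wavelets suffice, and this order is optimal (Theorem 5.3).

3. *The finest level of that problem* lies between $\frac12\log_2N-C$ and $\log_2N+C$. Both ends occur, the second for wavelets with Hölder exponent above $1/2$ (Theorem 5.3).

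4. *No weighting removes the limit for pairs of sources.* In the spherical model, whatever the thresholds, recovery of all two-term currents of level $j$ requires $N\ge c\,2^j$. For well spread sensors it requires $N\ge c\,4^j$ (Theorem 6.1).

We do not estimate the constants, so these results do not conflict with the experiments of [9] at a fixed resolution.

Section 2 fixes the model and derives the optimality conditions. Section 3 treats depth, using only harmonicity. In Section 4 we prove a growth estimate for the lead fields of $N$ arbitrarily placed sensors. It gives the reduction to a finite matrix in Section 5 and the result on arbitrary thresholds in Section 6.

## 2 The MEG Model and the Joint Sparsity Functional

**Notation.** We write $|\cdot|$ for Euclidean norms, $B(x,r)$ for closed balls, $B_r=B(0,r)$, and $\|F\|_U=\sup_U|F|$. A scalar or vector-valued harmonic function satisfies

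$$|\partial^\alpha F(x)|\le (C_0/r)^{|\alpha|}\,|\alpha|!\,\|F\|_{B(x,r)} \tag{2.1}$$

with an absolute constant $C_0\ge1$. The positive constants $c,C$ may depend on the source region, the wavelet system, and the numbers $\delta,\gamma,\sigma,K$ introduced below. They do not depend on the data, on the number or position of the sensors, or on the overall size of the thresholds.

Let the source region $V_0\subset\mathbb R^3$ be bounded and open, and put $d(y)=\operatorname{dist}(y,\partial V_0)$. The $k$-th sensor measures $\int_{V_0}\mathbf L_k\cdot\mathbf J\,dy$ for $k=1,\dots,N$. We assume that $\mathbf L_k\in L_2(V_0;\mathbb R^3)$ has harmonic components. Harmonicity holds for magnetic and electric measurements in a head of any shape, provided the conductivity is a scalar constant in $V_0$. A *lead field* is a real linear combination of the $\mathbf L_k$.

In the *spherical model* of [9], $V_0$ is the open unit ball. The radial magnetic field is measured at distinct points $x_k$ with $|x_k|\ge1+\delta$, where $\delta>0$. Then

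$$\mathbf L_k(y)=\frac{\mu_0}{4\pi|x_k|}\,\frac{x_k\times y}{|x_k-y|^3},$$

and the lead fields are

$$\mathbf L=y\times\nabla u,\qquad u(y)=\sum_{k=1}^N\frac{\xi_k}{|x_k-y|},\qquad \xi\in\mathbb R^N. \tag{2.2}$$

Expand $u=\sum_\nu u_\nu$ in homogeneous harmonic polynomials, and write $\|\cdot\|_2$ for the norm of $L_2(S^2)$. The part of $\mathbf L$ of degree $\nu$ is $y\times\nabla u_\nu$, and

$$\|y\times\nabla u_\nu\|_2=\sqrt{\nu(\nu+1)}\,\|u_\nu\|_2. \tag{2.3}$$

If $\mathbf L$ is a polynomial, then so is $u$, and analytic continuation to the poles gives $\xi=0$. In particular, the lead fields form a space of dimension $N$.

We turn to the wavelets. Let $\varphi,\psi$ be bounded, compactly supported functions on $\mathbb R$. We assume that $\int\varphi\ne0$ and that $\psi$ has exactly $m\ge1$ vanishing moments. For $e\in\{0,1\}^3\setminus\{0\}$, let $\psi^e$ be the tensor product whose $i$-th factor is $\psi$ if $e_i=1$ and $\varphi$ otherwise. We denote by $e^{(i)}$ the type whose only factor $\psi$ is the $i$-th.

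Fix $S\ge\max(1,\operatorname{diam}V_0)$ so large that $\varphi$ and $\psi$ vanish outside $[-S/4,S/4]$. We consider a system $(\psi_\lambda)_{\lambda\in\Lambda}$ on $V_0$. Each index has a level $|\lambda|\in\mathbb N_0$, a position $y_\lambda\in\overline{V_0}$, and a depth $d_\lambda=d(y_\lambda)$. We call $\lambda$ *interior* if $d_\lambda>S2^{-|\lambda|}$. The assumptions are:

- **(W1)** $c\|f\|_{L_2}^2\le\sum_\lambda|\langle f,\psi_\lambda\rangle|^2\le C\|f\|_{L_2}^2$ for $f\in L_2(V_0)$.
- **(W2)** $\psi_\lambda$ is supported in $B(y_\lambda,S2^{-|\lambda|})$, and $|\psi_\lambda|\le C2^{3|\lambda|/2}$. At most $C$ indices of level $j$ have their position in any one ball of radius $2^{-j}$.
- **(W3)** The interior indices are exactly the triples $(j,k,e)$ with $k\in\mathbb Z^3$, $2^{-j}k\in V_0$ and $d(2^{-j}k)>S2^{-j}$. For these, $|\lambda|=j$, $y_\lambda=2^{-j}k$ and $\psi_\lambda=2^{3j/2}\psi^e(2^j\cdot-k)$.

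The construction at the boundary is thus left free. One example consists of the nonzero restrictions to $V_0$ of a tensor product Daubechies basis [5].

For $\mathbf j=(\mathbf j_\lambda)\in\ell_2(\Lambda,\mathbb R^3)$, put $(T\mathbf j)_k=\sum_\lambda\mathbf j_\lambda\cdot\langle\mathbf L_k,\psi_\lambda\rangle$. Let $1\le q\le\infty$, with dual exponent $q'$. Given data $g\in\mathbb R^N$ and positive parameters $\rho_\lambda,\omega_\lambda,\theta_\lambda$, the functional of [9, 10] is

$$\mathcal J(\mathbf j,v)=|T\mathbf j-g|^2+\sum_\lambda\Big(v_\lambda\|\mathbf j_\lambda\|_q+\omega_\lambda|\mathbf j_\lambda|^2+\theta_\lambda(\rho_\lambda-v_\lambda)^2\Big),\qquad v_\lambda\ge0.$$

We call the $\rho_\lambda$ *thresholds*. The limiting case $\omega_\lambda=0$, $\theta_\lambda=\infty$, $v_\lambda=\rho_\lambda$ is the pure mixed norm functional

$$\mathcal J_0(\mathbf j)=|T\mathbf j-g|^2+\sum_\lambda\rho_\lambda\|\mathbf j_\lambda\|_q .$$

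**Definition 2.1.** Fix $\gamma>0$. We call $\mathbf j$ a *reconstruction* in either of two cases:

- $\mathbf j$ minimizes $\mathcal J_0$;
- $\omega_\lambda\theta_\lambda\ge\gamma$ for all $\lambda$, and some pair $(\mathbf j,v)$ of finite value minimizes $\mathcal J$ in each of its two variables separately.

An index is *active* if $\mathbf j_\lambda\ne0$. We put $A=\sup_\lambda\omega_\lambda|\mathbf j_\lambda|/\rho_\lambda$.

The convexity condition of [9, Proposition 5.1] implies $\omega_\lambda\theta_\lambda\ge1/4$, so the minimizers computed there are reconstructions. For $\mathcal J_0$ we have $A=0$. For constant parameters, $\mathcal J(\mathbf j,v)\le\mathcal J(0,v)$ gives $A\le\sqrt\omega\,|g|/\rho$.

**Lemma 2.2.** *Let $\mathbf j$ be a reconstruction and $\mathbf L=2\sum_k(g-T\mathbf j)_k\mathbf L_k$. Then*

$$|\langle\mathbf L,\psi_\lambda\rangle|\le\sqrt3\,\rho_\lambda+2\omega_\lambda|\mathbf j_\lambda|\quad\text{for all }\lambda, \tag{2.4}$$

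$$|\langle\mathbf L,\psi_\lambda\rangle|\ge c\,\rho_\lambda\quad\text{for active }\lambda. \tag{2.5}$$

*Proof.* Put $\mathbf c_\lambda=\langle\mathbf L,\psi_\lambda\rangle$ and $t=\|\mathbf j_\lambda\|_q$. Minimality in $\mathbf j_\lambda$ gives

$$\|\mathbf c_\lambda-2\omega_\lambda\mathbf j_\lambda\|_{q'}\le v_\lambda,\qquad \mathbf c_\lambda\cdot\mathbf j_\lambda=v_\lambda t+2\omega_\lambda|\mathbf j_\lambda|^2. \tag{2.6}$$

Minimality in $v_\lambda$ gives $v_\lambda=(\rho_\lambda-t/(2\theta_\lambda))_+\le\rho_\lambda$. Every $\ell_q$ norm on $\mathbb R^3$ is within a factor $\sqrt3$ of the Euclidean norm, so (2.4) follows.

If $t>0$, then (2.6) gives $\sqrt3\,|\mathbf c_\lambda|\ge v_\lambda+2\omega_\lambda t$. For $\mathcal J_0$ the right side equals $\rho_\lambda$. For $\mathcal J$ it is at least $\min(1,4\gamma)(v_\lambda+t/(2\theta_\lambda))\ge\min(1,4\gamma)\rho_\lambda$. □

Since $\mathcal J_0$ is convex, the conditions (2.6) are also sufficient for minimizing it.

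## 3 The Depth of Active Wavelets

With a lead field $\mathbf L$ we associate the harmonic function

$$\mathbf G=(\partial_1^m\mathbf L,\partial_2^m\mathbf L,\partial_3^m\mathbf L).$$

For $x\in V_0$ with $d(x)>Sh$, we also put

$$W_h^e\mathbf L(x)=h^{-3/2}\int\mathbf L(y)\,\psi^e\Big(\frac{y-x}h\Big)\,dy .$$

The coefficient of an interior index $\lambda=(j,k,e)$ is $W^e_{2^{-j}}\mathbf L(y_\lambda)$. Part (i) of the next lemma is the usual vanishing moment estimate, as used in [3] and [9, Theorem 6.2]. We need its converse as well.

**Lemma 3.1.** *(i) We have $|W_h^e\mathbf L(x)|\le Ch^{m+3/2}\|\mathbf G\|_{B(x,Sh)}$.*

*(ii) For each $D\ge1$ there is $\tau_0\in(0,1/(4S)]$ with the following property. If $B(z,t)\subset V_0$ and $\|\mathbf G\|_{B(z,t)}\le D|\mathbf G(z)|$, then*

$$\max_i|W_h^{e^{(i)}}\mathbf L(x)|\ge c\,h^{m+3/2}|\mathbf G(z)|\qquad\text{for }|x-z|\le\tau_0t,\quad h\le\tau_0t .$$

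*Proof.* Write $\psi=(-1)^m\eta^{(m)}$ with $\eta$ supported in $[-S/4,S/4]$. Then $\int\eta=\frac1{m!}\int s^m\psi(s)\,ds\ne0$. If $e_i=1$, integration by parts gives

$$W_h^e\mathbf L(x)=h^{m+3/2}\int\partial_i^m\mathbf L(x+hy)\,\Theta(y)\,dy,$$

where $\Theta$ is $\psi^e$ with its $i$-th factor replaced by $\eta$. This proves (i).

For $e=e^{(i)}$ we have $\int\Theta\ne0$. Under the hypotheses of (ii), $B(x,Sh)\subset B(z,2S\tau_0t)\subset B(z,t/2)$. By (2.1), $|\mathbf G-\mathbf G(z)|\le CD\tau_0|\mathbf G(z)|$ on $B(x,Sh)$. Hence (ii) holds for small $\tau_0$. □

Fix a number $\sigma$ such that

$$a:=m+\tfrac32+\sigma>0,$$

and let $\tau_0$ correspond to $D=2^a$. A harmonic function may vary arbitrarily fast near a given point, so we first move to a point where it does not. This selection device is familiar from blow-up arguments, see for instance [14].

**Proposition 3.2.** *Let $B(x_0,r)\subset V_0$, $\mathbf G(x_0)\neq0$ and $0<\tau\le\tau_0$. There are at least $c\tau^{-3}$ interior indices $\mu$ with $y_\mu\in B(x_0,r)$ and*

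$$|\langle\mathbf L,\psi_\mu\rangle|\ge c\,2^{\sigma|\mu|}(\tau r)^a|\mathbf G(x_0)| .$$

*Proof.* Let $z$ maximize $(r-|x-x_0|)^a|\mathbf G(x)|$ on $B(x_0,r)$, and put $t=(r-|z-x_0|)/2>0$. On $B(z,t)$ we have $r-|x-x_0|\ge t$. Therefore

$$\|\mathbf G\|_{B(z,t)}\le2^a|\mathbf G(z)|,\qquad (2t)^a|\mathbf G(z)|\ge r^a|\mathbf G(x_0)| .$$

Choose a power of two $h\in(\tau t/2,\tau t]$. Since $h\le\tau_0t$, the ball $B(z,\tau_0t)$ contains at least $c(\tau_0t/h)^3\ge c\tau^{-3}$ points of $h\mathbb Z^3$. These points have depth greater than $Sh$, which also shows that $h<1$.

By (W3) and Lemma 3.1(ii), each such point is the position of an interior index $\mu$ with $2^{-|\mu|}=h$ and

$$h^\sigma|\langle\mathbf L,\psi_\mu\rangle|\ge c\,h^a|\mathbf G(z)|\ge c(\tau r)^a|\mathbf G(x_0)|.\qquad\square$$

Our hypothesis on the thresholds is

$$\rho_\mu\le K\,2^{\sigma(|\mu|-|\lambda|)}\rho_\lambda\quad\text{for interior }\lambda,\mu\text{ with }|y_\mu-y_\lambda|\le d_\lambda/2. \tag{3.1}$$

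It allows constant thresholds and the Besov weights $\rho\,2^{\sigma|\lambda|}$. It also allows multiplying these by any power of the depth, or by any function bounded above and below by positive constants.

**Theorem 3.3.** *Assume (3.1) with $\sigma>-m-3/2$. Let $\lambda$ be active in a reconstruction, and put $h=2^{-|\lambda|}$.*

*(i) For $0<r\le d_\lambda$, at least $c(r/h)^3$ active indices have their position in $B(y_\lambda,r)$.*

*(ii) We have $d_\lambda\le C(1+A)^{1/a}h$. In particular, $d_\lambda\le Ch$ for minimizers of $\mathcal J_0$.*

*(iii) If the inequality in (3.1) holds for all pairs of interior indices, then some active index has depth at most $Ch$.*

*Proof.* All claims are trivial if $d_\lambda\le4Sh$, so assume the opposite. Let $\mathbf L$ be the lead field of Lemma 2.2. By (2.5) and Lemma 3.1(i), there is $x_0\in B(y_\lambda,Sh)$ with

$$|\mathbf G(x_0)|\ge c\,\rho_\lambda h^{-m-3/2}. \tag{3.2}$$

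For $4Sh\le r\le d_\lambda$, apply Proposition 3.2 in $B(x_0,r/4)\subset B(y_\lambda,r/2)$. We obtain at least $c\tau^{-3}$ indices $\mu$ in this ball with

$$|\langle\mathbf L,\psi_\mu\rangle|\ge c\Big(\frac{\tau r}h\Big)^a2^{\sigma(|\mu|-|\lambda|)}\rho_\lambda\ge c\Big(\frac{\tau r}h\Big)^a\rho_\mu . \tag{3.3}$$

(i) Take $\tau=C_1h/r$, with $C_1$ so large that the right side of (3.3) exceeds $\sqrt3\rho_\mu$. By (2.4), all these indices are active. This choice is permitted when $r/h\ge\max(4S,C_1/\tau_0)$. For smaller $r/h$, the index $\lambda$ itself gives the claim.

(ii) Take $\tau=\tau_0$ and $r=d_\lambda$. Then (2.4) and (3.3) give $c(d_\lambda/h)^a\le\sqrt3+2A$.

(iii) Put $r=C_2h$ with $C_2\ge S$. If $d_\lambda\le3r$, there is nothing to prove. Otherwise $d(x_0)>2r$, and the maximum principle gives $x_1\in V_0$ with $d(x_1)=2r$ and $|\mathbf G(x_1)|\ge|\mathbf G(x_0)|$. Proposition 3.2 in $B(x_1,r)$, with $\tau=\tau_0$, yields an index $\mu$ with $d_\mu\le3r$ and $|\langle\mathbf L,\psi_\mu\rangle|\ge cC_2^a\rho_\mu$. It is active if $C_2$ is large. □

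Part (ii) permits a comparison with Tikhonov regularization. Suppose that the true coefficients $\mathbf j^\dagger$ are supported where $d_\lambda>C2^{-|\lambda|}$, and that $g=T\mathbf j^\dagger\neq0$. Every minimizer of $\mathcal J_0$ has support disjoint from that of $\mathbf j^\dagger$, so its $\ell_2$ error is at least $\|\mathbf j^\dagger\|$. The Tikhonov error $\|\alpha(\alpha I+T^*T)^{-1}\mathbf j^\dagger\|$ is strictly smaller for every $\alpha>0$.

In the next two remarks we fix an array in the spherical model, and constants may depend on it. For a nonzero lead field, $\mathbf G$ is then bounded and not identically zero.

**Remark 3.4.** The exponent 3 in (i) is optimal. Fix $0\neq\mathbf L=2\sum_kr_k\mathbf L_k$ and constant parameters. Let $(\mathbf j_\lambda,v_\lambda)$ minimize the $\lambda$-th penalty term of $\mathcal J$ minus $\langle\mathbf L,\psi_\lambda\rangle\cdot\mathbf j_\lambda$. Then $|\mathbf j_\lambda|\le|\langle\mathbf L,\psi_\lambda\rangle|/\omega$. By convexity of the discrepancy, $(\mathbf j,v)$ minimizes $\mathcal J$ for $g=T\mathbf j+(r_k)_k$.

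Take $\rho=c_12^{-j(m+3/2)}$ with $c_1$ small and $j$ large. By Lemmas 2.2 and 3.1, an index of level $j$ is active near a fixed point where $\mathbf G\ne0$. By the same lemmas, no interior index of level above $j+C$ is active. A fixed interior ball therefore contains at most $C8^j$ active indices.

**Remark 3.5.** The range of $\sigma$ is optimal. Here we use column normalization, in the spirit of [7, 18]. Let $T_\lambda:(\mathbb R^3,\|\cdot\|_q)\to\mathbb R^N$ be the $\lambda$-th block of $T$, and put

$$\rho_\lambda=\max\big(\|T_\lambda\|,\ c_12^{-|\lambda|(m+3/2)}\big).$$

By Lemma 3.1, (3.1) holds with $\sigma=-m-3/2$. For small $c_1$, there are indices of arbitrarily high level near a fixed interior point with $\rho_\lambda=\|T_\lambda\|$. For such an index, let $\mathbf j$ be supported on $\{\lambda\}$, with $\|\mathbf j_\lambda\|_q=1$ and $|T\mathbf j|=\rho_\lambda$. By (2.6), $\mathbf j$ minimizes $\mathcal J_0$ for $g=(1+1/(2\rho_\lambda))T\mathbf j$. Thus (i) and (ii) fail.

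## 4 A Growth Estimate for the Lead Fields of N Sensors

From now on we work in the spherical model. Let $n$ be a positive integer for which one of the following holds:

- **(a)** $n=N$;
- **(b)** all sensors lie on the sphere $|x|=1+\delta$, and the angle between any two is at least $1/n$.

In case (b) we have $N\le Cn^2$. An array is *well spread* if (b) holds with $n$ at most a fixed multiple of $\sqrt N$. Statements about such arrays have constants depending on this multiple. A well spread array need not cover the sphere.

**Proposition 4.1.** *Every lead field satisfies $\|\mathbf G\|_{B_{1+\delta/2}}\le C^n\|\mathbf G\|_{V_0}$.*

*Proof.* Put $\nu_0=3m$ and $r_0=(1+\delta)^{-1}$, and fix $r_1$ with $r_0<r_1<(1+3\delta/4)^{-1}$. We first show that the potential in (2.2) satisfies

$$\|u_\nu\|_2\le C^nr_1^\nu\sum_{\nu_0\le i\le Cn}\|u_i\|_2\qquad\text{for }\nu\ge\nu_0. \tag{4.1}$$

*Case (a).* We reduce to power sums and use an interpolation argument from Turán's method [17]. Put $z_k=x_k/|x_k|^2$. For a homogeneous harmonic polynomial $Y$ of degree $\nu$, the Legendre expansion of $|x_k-y|^{-1}$ gives

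$$\int_{S^2}u_\nu Y=\frac{4\pi}{2\nu+1}\sum_k\frac{\xi_k}{|x_k|}Y(z_k).$$

Take $Y(y)=(\zeta\cdot y)^\nu$, where $\zeta=R(1,\mathrm i,0)$ and $R\in SO(3)$. The last sum becomes

$$s_\nu(R)=\sum_k\frac{\xi_k}{|x_k|}w_k^\nu,\qquad w_k=\zeta\cdot z_k,\qquad |w_k|\le r_0 .$$

By the Schur orthogonality relations, the mean of $|\int u_\nu Y|^2$ over $R$ is $\|u_\nu\|_2^2\|Y\|_2^2/(2\nu+1)$. Also, $\|Y\|_2^2=2\pi\int_{-1}^1(1-t^2)^\nu dt$ lies between $4\pi/(\nu+1)$ and $4\pi$. With normalized Haar measure, it follows that

$$\|u_\nu\|_2\le\sqrt{4\pi}\,\|s_\nu\|_{L_2(SO(3))}\le\sqrt{2\nu+1}\,\|u_\nu\|_2. \tag{4.2}$$

Fix $R$, let $\Pi(w)=\prod_k(w-w_k)$, and set

$$P(w)=\frac1{2\pi\mathrm i}\oint_{|t|=r_1}\frac{t^{\nu-\nu_0}}{\Pi(t)}\,\frac{\Pi(t)-\Pi(w)}{t-w}\,dt .$$

This polynomial has degree less than $N$, and $P(w_k)=w_k^{\nu-\nu_0}$. On the contour, $|\Pi(t)|\ge(r_1-r_0)^N$. Hence $|P|\le C^Nr_1^\nu$ on the unit circle, and the coefficients $P_i$ obey the same bound. Now $s_\nu=\sum_{i<N}P_i\,s_{\nu_0+i}$. Taking norms in $L_2(SO(3))$ and using (4.2) gives (4.1).

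*Case (b).* We use a localized kernel and diagonal dominance, as in [13]. For an integer $p$, define a polynomial $\mathcal K$ of degree $2p-2$ by

$$\mathcal K(\cos t)=\Big(\frac{\sin(pt/2)}{p\sin(t/2)}\Big)^4\le\min\big(1,(\pi/(pt))^4\big),\qquad 0< t\le\pi .$$

Write $\mathcal K=\sum_i\kappa_i\mathcal P_i$ in Legendre polynomials. Then $|\kappa_i|\le\frac{2i+1}2\int_{-1}^1\mathcal K\le C(2i+1)p^{-2}$.

Put $\mathcal K^+=\sum_{i\ge\nu_0}\kappa_i\mathcal P_i$ and $\hat x_k=x_k/|x_k|$. At most $Cl$ sensors make an angle in $[l/n,(l+1)/n)$ with a given one. Thus the matrix $(\mathcal K^+(\hat x_k\cdot\hat x_{k'}))-I$ has absolute row sums at most $C(n/p)^4+CNp^{-2}$. This is at most $1/2$ when $p$ is a large fixed multiple of $n$. Furthermore,

$$\sum_{k'}\mathcal K^+(\hat x_k\cdot\hat x_{k'})\,\xi_{k'}=\sum_{i=\nu_0}^{2p-2}\kappa_i(1+\delta)^{i+1}u_i(\hat x_k).$$

Since $\|u_i\|_{B_1}\le\sqrt{2i+1}\,\|u_i\|_2$, we obtain $\max_k|\xi_k|\le C^n\sum_{i=\nu_0}^{2p}\|u_i\|_2$. Together with $\|u_\nu\|_2\le CNr_0^\nu\max_k|\xi_k|$, this proves (4.1).

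*Passage to $\mathbf G$.* A multi-index of length $i\ge3m$ has an entry at least $m$. So every derivative of $\mathbf L$ of order $i$ is a derivative of order $i-m$ of a part of $\mathbf G$. By (2.1) at the origin and (2.3),

$$\|u_i\|_2\le C^i\|\mathbf G\|_{V_0}\qquad\text{for }i\ge\nu_0 .$$

Inserting this into (4.1), we see that $\sum_{\nu\ge\nu_0}u_\nu$ is bounded by $C^n\|\mathbf G\|_{V_0}$ on $B_{1+3\delta/4}$. By (2.1), its contribution to $\mathbf G$ obeys a bound of the same form on $B_{1+\delta/2}$. The rest of $\mathbf G$ is a polynomial of degree less than $3m$. It is bounded by $C^n\|\mathbf G\|_{V_0}$ on $V_0$, and hence also on $B_{1+\delta/2}$ with a larger $C$. □

Such a growth estimate prevents concentration in a layer much thinner than $1/n$.

**Lemma 4.2.** *Let $\varkappa>1$ and $D\geq1$. There is $\varepsilon=\varepsilon(\varkappa,D)\in(0,1)$ such that every harmonic $F$ with $\|F\|_{B(z,\varkappa r)}\le D^n\|F\|_{B(z,r)}$ satisfies*

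$$\|F\|_{B(z,(1+\varepsilon/n)r)}\le2\,\|F\|_{B(z,(1-\varepsilon/n)r)} .$$

*Proof.* We use an inequality of Szegő [15], in the form $\|\nabla P\|_{B_1}\le Cp\|P\|_{B_1}$ for harmonic polynomials of degree at most $p$. Here is a short derivation for scalar $P$ with $\|P\|_{B_1}=1$. Bernstein's inequality on great circles bounds the angular gradient by $p$ and the angular Laplacian by $2p^2$. Thus $f(t)=P(e^t\hat y)$ satisfies $|f''+f'|\le2p^2$ for $t\le0$. Landau's inequality $\|f'\|_\infty^2\le4\|f\|_\infty\|f''\|_\infty$ gives $\|f'\|_\infty\le6p$. The maximum principle completes the derivation.

Now assume $z=0$ and $r=1$. The homogeneous part of $F$ of degree $\nu$ is bounded on $B_{\sqrt\varkappa}$ by $(2\nu+1)\varkappa^{-\nu/2}D^n\|F\|_{B_1}$. So a Taylor polynomial $P$ of degree $p\le C(\varkappa,D)n$ satisfies $\|F-P\|_{B_{\sqrt\varkappa}}\le\frac1{10}\|F\|_{B_1}$.

For $t=\varepsilon/n$ with $\varepsilon$ small, Szegő's inequality on $B_{1+t}$ gives $\|P\|_{B_{1-t}}\ge\frac9{10}\|P\|_{B_{1+t}}$. Hence $\|F\|_{B_{1-t}}\ge(\frac{81}{100}-\frac1{10})\|F\|_{B_{1+t}}$. □

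In particular, there is a constant $\varepsilon>0$ such that every lead field satisfies

$$\|\mathbf G\|_{B_{1+\varepsilon/n}}\le2\|\mathbf G\|_{B_{1-\varepsilon/n}} . \tag{4.3}$$

## 5 Exact Reduction to a Finite Matrix

In this section we assume, for some $\rho>0$ and $\sigma\ge0$, that

$$K^{-1}\rho\,2^{\sigma|\lambda|}\le\rho_\lambda\le K\rho\,2^{\sigma|\lambda|}\qquad\text{for all }\lambda. \tag{5.1}$$

We put $b=\sigma+3/2$. The following inverse estimate also controls the boundary wavelets, which need not have vanishing moments.

**Proposition 5.1.** *For a lead field $\mathbf L$, let $M=\sup_\mu2^{-\sigma|\mu|}|\langle\mathbf L,\psi_\mu\rangle|$. Then $\|\mathbf L\|_{V_0}\le Cn^bM$.*

*Proof.* Proposition 3.2, with $\tau=\tau_0$ and $r=d(x)/2$, gives $|\mathbf G(x)|\le CM\,d(x)^{-a}$ in $V_0$. Put $r_n=1+\varepsilon/n$. By (4.3),

$$|\mathbf G(x)|\le CM(r_n-|x|)^{-a}\qquad\text{for }|x|<r_n .$$

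The derivatives of $\mathbf L$ of order $3m$ are derivatives of $\mathbf G$ of order $2m$. By (2.1) and $a+2m=3m+b$, they are bounded by $CM(r_n-|x|)^{-3m-b}$.

Let $P$ be the Taylor polynomial of $\mathbf L$ at the origin of degree $3m-1$. For $|x|\le1$, the integral form of the remainder gives

$$|\mathbf L(x)-P(x)|\le CM\int_0^{|x|}\frac{(|x|-t)^{3m-1}}{(r_n-t)^{3m+b}}\,dt\le CM\int_0^1\frac{dt}{(r_n-t)^{1+b}}\le Cn^bM .$$

By (W1), there is a fixed finite set $\Lambda_0$ such that $\max_{\mu\in\Lambda_0}|\langle\cdot,\psi_\mu\rangle|$ is a norm on the polynomials of degree less than $3m$. Hence $\|P\|_{V_0}\le C(M+\|\mathbf L-P\|_{V_0})\le Cn^bM$. □

**Theorem 5.2.** *Consider the spherical model with thresholds satisfying (5.1). Every active index $\lambda$ of a reconstruction satisfies*

$$2^{|\lambda|}\Big(d_\lambda+\frac1n\Big)\le C(1+A)^{1/b}. \tag{5.2}$$

*If $\lambda$ is interior, the reconstruction has at least $c\,8^{|\lambda|}(d_\lambda+1/n)^3$ active indices.*

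*Proof.* Since $a\ge b$, the contributions of $d_\lambda$ are covered by Theorem 3.3. For the lead field of Lemma 2.2, (2.4) gives $M\le C(1+A)\rho$. By (2.5), (W2) and Proposition 5.1,

$$c\rho\le2^{-\sigma|\lambda|}|\langle\mathbf L,\psi_\lambda\rangle|\le C2^{-b|\lambda|}\|\mathbf L\|_{V_0}\le C(n2^{-|\lambda|})^b(1+A)\rho .$$

This proves (5.2).

If $\lambda$ is interior, (2.5) and Lemma 3.1(i) give $\|\mathbf G\|_{V_0}\ge c\rho2^{a|\lambda|}$. By (4.3), a bound of the same form holds at a point $x_0$ of depth at least $\varepsilon/n$. Apply Proposition 3.2 with $r=\varepsilon/(2n)$ and $\tau=C_1n2^{-|\lambda|}$. For large $C_1$, the resulting $c(2^{|\lambda|}/n)^3$ indices are active by (2.4). If this $\tau$ exceeds $\tau_0$, then $2^{|\lambda|}/n$ is bounded and $\lambda$ itself suffices. □

Let $\Lambda^*$ be the set of indices that are active in some minimizer of $\mathcal J_0$ for some data. By homogeneity, it does not change when all thresholds are multiplied by a common factor. Let $j^*$ be the supremum of the levels in $\Lambda^*$.

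**Theorem 5.3.** *Consider the spherical model with thresholds satisfying (5.1).*

*(i) The set $\Lambda^*$ is contained in*

$$\Lambda_n=\{\lambda:\ 2^{|\lambda|}\le Cn,\ \ d_\lambda\le C2^{-|\lambda|}\},$$

*and $N/3\le\#\Lambda^*\le\#\Lambda_n\le Cn^2$. For all data, $\mathcal J_0$ has the same minimizers as its restriction to sequences supported in $\Lambda_n$.*

*(ii) For every array, $\frac12\log_2N-C\le j^*\le\log_2N+C$. For well spread arrays, $\#\Lambda_n\le CN$ and $j^*\le\frac12\log_2N+C$.*

*(iii) Let $\sigma=0$, and suppose that for some $\beta\in(1/2,1]$,*

$$|\psi_\lambda(y)-\psi_\lambda(y')|\le C2^{3|\lambda|/2}(2^{|\lambda|}|y-y'|)^\beta\qquad\text{for }y,y'\in V_0 .$$

*If $N$ is even and the sensors are equally spaced on a circle of the sphere $|x|=1+\delta$, then $j^*\ge\log_2N-C$.*

*Proof.* (i) The inclusion is (5.2) with $A=0$. By (W2), the set $\Lambda_n$ has at most $C4^j$ indices of level $j$, so $\#\Lambda_n\le Cn^2$. The functional $\mathcal J_0$ is coercive and weakly lower semicontinuous on $\ell_2$, so it has minimizers. All of them are supported in $\Lambda_n$, and therefore the restricted problem has the same minimizers.

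For the lower bound, let $\mathbf L=2\sum_kr_k\mathbf L_k\ne0$. The ratios $\|\langle\mathbf L,\psi_\mu\rangle\|_{q'}/\rho_\mu$ tend to zero by (W2), and they do not all vanish by (W1). Let $\lambda$ maximize them, and scale $\mathbf L$ so that the maximum is 1. Choose $\mathbf j\neq0$ supported on $\{\lambda\}$ with $\langle\mathbf L,\psi_\lambda\rangle\cdot\mathbf j_\lambda=\rho_\lambda\|\mathbf j_\lambda\|_q$. Then (2.6) holds for $g=T\mathbf j+(r_k)_k$, so every maximizing index belongs to $\Lambda^*$.

It follows that $\mathbf L\mapsto(\langle\mathbf L,\psi_\mu\rangle)_{\mu\in\Lambda^*}$ is injective on a space of dimension $N$. Thus $3\,\#\Lambda^*\ge N$.

(ii) The upper bounds follow from (i). The lower bound follows from $N/3\le\#\Lambda^*\le C4^{j^*}$.

(iii) We may assume $N\ge4$. Number the sensors consecutively, and let $R$ be the rotation through $2\pi/N$ about the axis of the circle. Take $\xi_k=(-1)^k$ in (2.2). Then $\mathbf L(Ry)=-R\mathbf L(y)$, and consequently

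$$(I+R)\mathbf L(y)=\mathbf L(y)-\mathbf L(Ry),\qquad (I+R)\langle\mathbf L,\psi_\lambda\rangle=\langle\mathbf L,\psi_\lambda-\psi_\lambda\circ R^{-1}\rangle. \tag{5.3}$$

The singular values of $I+R$ are at least 1. The first identity and (2.1) therefore give $\|\mathbf L\|_{B_r}\le\frac12\|\mathbf L\|_{B_{r+C/N}}$ whenever $r+C/N\le1$. By iteration,

$$|\mathbf L(y)|\le2e^{-cN(1-|y|)}\|\mathbf L\|_{V_0}. \tag{5.4}$$

Let $\lambda\in\Lambda^*$ be a maximizing index as in (i), so that $|\langle\mathbf L,\psi_\lambda\rangle|\ge cM$. Put $h=2^{-|\lambda|}$. If $h<1/N$ we are done. Otherwise $\psi_\lambda-\psi_\lambda\circ R^{-1}$ is supported in a ball of radius $Ch$ and bounded by $Ch^{-3/2}(Nh)^{-\beta}$. Each sphere meets this ball in area at most $Ch^2$. By (5.3), (5.4) and Proposition 5.1 with $n=N$,

$$cM\le Ch^{-3/2}(Nh)^{-\beta}\,\frac{h^2}N\,\|\mathbf L\|_{V_0}\le C(Nh)^{1/2-\beta}M .$$

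Since $\beta>1/2$, we obtain $Nh\le C$. □

For a well spread array, the infinite matrix $T$ in $\mathcal J_0$ can thus be replaced by a fixed submatrix with $N$ rows and $O(N)$ columns. This introduces no error, for any data and any value of $\rho$.

## 6 Arbitrary Thresholds

Remark 3.5 shows that specially chosen thresholds can make deep and fine wavelets appear one at a time. We now show that no thresholds achieve this for all pairs. For a fixed normalization of the atoms, Tang [16] derived necessary separation conditions from Bernstein inequalities for dual certificates. Here the thresholds may vary arbitrarily from one index to the next, and we handle them by means of weighted Fekete points.

**Theorem 6.1.** *Consider the spherical model, and let $U\subset V_0$ be open and nonempty. There is a constant $C$, depending only on $U$, $\delta$ and the wavelets, with the following property. Let $2^j\ge Cn$, and let $(\rho_\lambda)$ be any positive thresholds. Then there are sequences $\mathbf j,\mathbf j'$, involving only wavelets of level $j$ supported in $U$, such that $\mathbf j$ has exactly two nonzero scalar entries and*

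$$T\mathbf j'=T\mathbf j,\qquad\sum_\lambda\rho_\lambda\|\mathbf j'_\lambda\|_q<\sum_\lambda\rho_\lambda\|\mathbf j_\lambda\|_q .$$

*Proof.* Fix $B(z_0,4r)\subset U$. Put $\vartheta=44^{-3}/2$, and let $Q$ be the closed axis-parallel cube with center $z_0$ and side $\ell=\vartheta r/C_0$. Let $h=2^{-j}$ and $\Gamma=Q\cap h\mathbb Z^3$. A positive integer $p\le Cn$ will be chosen at the end. By enlarging the constant in the theorem, we may assume $Sh\le r$ and $\ell/h\ge44p$.

Consider the finitely many indices of level $j$ with position $x\in\Gamma$ and type $e^{(i)}$, $i=1,2,3$. Write $w_i(x)$ for their thresholds. For a lead field, the functions $\mathbf F_i=W_h^{e^{(i)}}\mathbf L$ are harmonic on $B(z_0,2r)$.

Suppose that the conclusion fails. Then every sequence on these indices with two nonzero entries $(\pm1,0,0)$ has least weighted norm among those with the same data. By finite-dimensional duality, some subgradient of the norm at this sequence lies in the range of $T^*$. So for each type $i$, each pair of points of $\Gamma$ and each choice of two signs, there is a lead field with these properties:

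- every component of every $\mathbf F_{i'}$ is bounded in modulus by $w_{i'}$ on $\Gamma$;
- the first component of $\mathbf F_i$ equals $\pm w_i$ at the two points, with the prescribed signs.

Fix one such *certificate* for each choice. Let $M^*>0$ be the largest value of $\max_i\|\mathbf F_i\|_{B(z_0,2r)}$ among them.

*Step 1: most thresholds are small.* Fix $i$ and a line $\Gamma'$ of $\Gamma$ parallel to the first axis. Identify its points with their first coordinates, and write $w=w_i$. Choose $Z\subset\Gamma'$ with $p$ elements so as to maximize

$$\prod_{z<z'\in Z}|z-z'|\Big/\prod_{z\in Z}w(z),$$

and put $\Pi(t)=\prod_{z\in Z}(t-z)$. Exchanging $z\in Z$ for $x\in\Gamma'\setminus Z$ shows that

$$\frac{w(z)}{|\Pi'(z)|\,|x-z|}\le\frac{w(x)}{|\Pi(x)|}. \tag{6.1}$$

Call $x\in\Gamma'$ *good* if it is not an endpoint and $\operatorname{dist}(x,Z)\ge5h$. At most $11p$ points are not good. For a good $x$, consider the divided difference on $Y=Z\cup\{x-h,x,x+h\}$,

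$$f[Y]=\sum_{y\in Y}\chi_yf(y),\qquad\chi_y=\prod_{y'\in Y\setminus\{y\}}(y-y')^{-1},$$

and put $M_y=|\chi_y|w(y)$. Then $M_x=w(x)/(h^2|\Pi(x)|)\ge w(x)\ell^{-p-2}$. By (6.1),

$$\sum_{z\in Z}M_z\le M_x\sum_{z\in Z}\frac{h^2}{(z-x)^2-h^2}\le2M_x\sum_{k\ge5}\frac1{k^2-1}<\frac{M_x}2 .$$

Order $M_{x-h},M_x,M_{x+h}$ as $M'\ge M''\ge M'''$. Take the certificate that has the signs of $\chi_y$ at the two points carrying $M'$ and $M''$. The first component $f$ of its $\mathbf F_i$ satisfies

$$f[Y]\ge M'+M''-M'''-M_x/2\ge M_x/2 .$$

On the other hand, $|f[Y]|\le\|\partial_1^{p+2}f\|_Q/(p+2)!\le(C_0/r)^{p+2}M^*$ by (2.1). Hence

$$w_i(x)\le2\vartheta^pM^*\qquad\text{at every good point.} \tag{6.2}$$

*Step 2: the largest certificate is small on $Q$.* From now on, let $\mathbf L$ be a certificate attaining $M^*$, and let $f$ be any component of any of its $\mathbf F_i$.

A line of $\Gamma$ parallel to an axis has $k\ge\ell/(2h)\ge22p$ points. From any subset of at least $k/2$ of them, we can select $p$ nodes with gaps at least $h\lfloor k/(2p)\rfloor\ge\ell/(8p)$. On an interval of length $\ell$, the Lebesgue constant of such nodes is at most

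$$\sum_{l=1}^p\frac{(8p)^{p-1}}{(l-1)!\,(p-l)!}=\frac{(16p)^{p-1}}{(p-1)!}\le44^p .$$

By (2.1), the interpolation error for $f$ on any axis-parallel segment in $Q$ is at most $\vartheta^pM^*$.

Interpolate first along the lines of Step 1, at good nodes, where $|f|\le w_i$ and (6.2) apply. Then interpolate along the second and third axes. We obtain

$$\|f\|_Q\le5\cdot44^{3p}\vartheta^pM^*=5\cdot2^{-p}M^*. \tag{6.3}$$

*Step 3: it cannot be so small.* Let $B'=B(z_0,\ell/2)\subset Q$. By propagation of smallness for harmonic functions [12], there is $s\in(0,1]$, depending only on $B'$ and $\delta$, such that

$$\|\mathbf G\|_{B_1}\le C\|\mathbf G\|_{B'}^{s}\|\mathbf G\|_{B_{1+\delta/2}}^{1-s}.$$

With Proposition 4.1, this gives $\|\mathbf G\|_{V_0}\le C^n\|\mathbf G\|_{B'}$. Lemma 4.2 on $B'$, with $\varkappa=2$, then provides $z\in B'$ such that $2|\mathbf G(z)|$ bounds $|\mathbf G|$ on $B'\cup B(z,c/n)$.

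We may assume that $nh$ is small enough for Lemma 3.1(ii) to apply at $z$ with $D=2$. Both parts of that lemma, followed by (6.3), give

$$M^*\le Ch^{m+3/2}\|\mathbf G\|_{V_0}\le C^nh^{m+3/2}|\mathbf G(z)|\le C_1^n\max_i|\mathbf F_i(z)|\le9\,C_1^n2^{-p}M^*.$$

The constant $C_1\geq1$ does not depend on $p$, on $j$, or on the thresholds. Choosing the least $p$ with $2^p>9C_1^n$ gives a contradiction. □

The two-term sequence $\mathbf j$ of Theorem 6.1 does not minimize $\mathcal J_0$ for any data, and it is not recovered by weighted norm minimization from exact data. After minimization in $v$, the penalty of $\mathcal J$ agrees to first order at the origin with that of $\mathcal J_0$ on any finite set of indices. Hence small nonzero multiples of $\mathbf j$ do not minimize $\mathcal J$ either, whatever $\omega$ and $\theta$ are.

Recovering all two-term currents of level $j$ by these functionals therefore requires $N\ge c\,2^j$ sensors, and $N\ge c\,4^j$ if they are well spread. For the same $O(8^j)$ unknowns, $\ell_1$ minimization would need only $O(j)$ Gaussian measurements [11]. We do not claim that the exponents in these two bounds are optimal. For irregular arrays, we also leave open the largest possible order of $\#\Lambda^*$, which lies between $N$ and $N^2$.
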